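# Hard Terminal Constraints in Mean-Field Control: the Correct Limit and the Error of the Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

A terminal constraint on the law of the state is usually read as the large-population form of a constraint that $N$ agents must meet almost surely. We show that this reading can be wrong, and we find the correct limit.

The agents have separate linear dynamics with controlled, possibly degenerate diffusion. They are coupled by a convex cost and by a convex constraint on their terminal empirical measure. We assume that a lone agent can guarantee a quadratic bound on the constraint. We also assume that either the control set is bounded, or the diffusion is injective in the control and the constraint is coercive.

Under strict feasibility, the $N$-agent values converge to the value of a mean-field problem with a constraint at *every* time. For one constraint $\sum_i h(X^i_T)\le0$, this running constraint is $\mathbb E\,v(t,X_t)\le0$, where $v$ is the least bound on $h(X_T)$ that a single agent can guarantee. Suppose further that the data are quadratic, the cost does not involve the mean control, the running constraint is strictly slack before $T$, and nondegeneracy conditions hold at $T$. Then the error of the Lagrangian relaxation is $(c+o(1))\log N/N$, and we compute $c$.

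**Keywords:** Mean-Field Control, Terminal Constraint, Lagrange Multiplier, Stochastic Target, Controlled Diffusion, Convergence Rate

## Notation

- $\mathcal P_2$: the probability measures on $\mathbb R^n$ with finite second moment, with the Wasserstein distance $\mathcal W_2$
- For $\mathbf x=(x^1,\dots,x^N)$: $|\mathbf x|^2=\sum_i|x^i|^2$, $\;|\mathbf x|_N^2=|\mathbf x|^2/N$, and $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x^i}$
- $\|\cdot\|_p$: the norm of $L^p(\Omega)$
- $|e|_R^2=\langle Re,e\rangle$
- $\tau=T-t$: the time to go
- $c,C$: positive constants that do not depend on $N$

# 1 Introduction

## 1.1 Overview

When many agents share a resource, the standard approximation imposes the resource constraint only on average and prices it with a Lagrange multiplier. The idea is central to restless bandits [17] and weakly coupled dynamic programs [1]. In continuous time it leads to mean-field control with a constraint on the terminal law.

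Shi [14] establishes the multiplier rule for two such problems: a portfolio problem with constrained control and a mean-field linear quadratic problem. In both, the control enters the diffusion. This raises two questions. Does the relaxed problem describe a large finite population that has to respect the constraint? If it does, how accurately?

Without constraints, the limit was justified in great generality by Lacker [10], and sharp rates are now known in several settings [5, 13]. Craig, Elamvazhuthi and Lee [6] study a particle method for mean-field control with terminal constraints. The closest work is that of Daudin [7], who proves convergence under almost sure constraints on the empirical measure when the noise is nondegenerate and uncontrolled. There the limit problem carries the same constraint as the particles.

Logarithmic errors are known in discrete resource allocation. They occur in the online knapsack problem [11], the multisecretary problem [4] and dynamic pricing [9, 16]. In those models the controller can always stop consuming, so feasibility is never in doubt. A term $\frac12\log N$ also appears in the Bahadur–Rao theorem [2].

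We show that, with controlled diffusion, a hard terminal constraint leaves a running constraint in the limit, and that this can change the value. We then determine the leading term of the error in a regime where the running constraint is slack.

Three ideas are borrowed. Minimising an essential supremum is a stochastic target problem in the sense of Soner and Touzi [15]. Correcting independent controls on a rare event follows [7]. Adjusting a price in response to the accumulated deviation follows [9].

## 1.2 Outline of the paper

Chapter 2 identifies the limit under the convexity, coercivity and finiteness assumptions (H1)–(H3) and strict feasibility (Theorem 2.4.4). It allows several constraints, and constraints that are nonlinear in the law. For a single linear constraint on the law, Theorem 2.3.1 reduces the running constraint to a one-agent problem.

Chapter 3 treats one constraint and quadratic data, with a closed convex control set. Under the further conditions (H4), (N1) and (N2), Theorem 3.2.1 gives the exact coefficient of $\log N/N$.

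Chapter 4 contains explicit examples, and Chapter 5 states the limitations.

# 2 The Limit Problem

## 2.1 Introduction

A population can meet a hard constraint only if it stays, at all times, in a position from which the constraint can still be guaranteed. We measure such positions by a function $v_N$, pass to the limit in $v_N$, and show that no other obstruction survives.

## 2.2 Guaranteed Levels

Let $K\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $W$ be a $d$-dimensional Brownian motion. One agent follows

$$dX_t=b(X_t,u_t)\,dt+\sum_{j=1}^d\sigma_j(X_t,u_t)\,dW_{j,t},\qquad X_0=x_0\in\mathbb R^n,\tag{2.1}$$

where $b(x,u)=Ax+Bu+b^0$ and $\sigma_j(x,u)=C_jx+D_ju+\sigma_j^0$ have constant coefficients.

In the $N$-agent system, $X^i$ solves (2.1) with control $u^i$ and noise $W^i$, and the $W^i$ are independent. Let $\mathcal U^N$ be the set of square integrable $K^N$-valued controls that are progressively measurable for the filtration of $(W^1,\dots,W^N)$. Thus every agent observes all the noises. Write $\mathcal U=\mathcal U^1$. For $u\in\mathcal U$, set

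$$J(u)=\mathbb E\Big[\int_0^Tf(X_t,u_t,\mathbb EX_t,\mathbb Eu_t)\,dt+g(X_T,\mathbb EX_T)\Big].$$

Let $J_N(\mathbf u)$ be the average of this cost over the agents, with $\mathbb EX_t$ and $\mathbb Eu_t$ replaced by empirical means. Given $\Psi:\mathcal P_2\to\mathbb R$, we compare

$$V=\inf\{J(u):u\in\mathcal U,\ \Psi(\operatorname{Law}X_T)\le0\},\tag{P1}$$

$$V_N=\inf\{J_N(\mathbf u):\mathbf u\in\mathcal U^N,\ \Psi(\mu_{\mathbf X_T})\le0\text{ a.s.}\}.\tag{P2}$$

For the system started from $\mathbf x$ at time $t$, define the *guaranteed level*

$$v_N(t,\mathbf x)=\inf_{\mathbf u}\ \operatorname*{ess\,sup}\ \Psi(\mu_{\mathbf X_T}).$$

A minimiser is called a *safe control*. The following assumptions hold throughout.

**(H1)** The functions $f$ and $g$ are convex, with at most quadratic growth. The function $\Psi$ is convex on $\mathcal P_2$, the map $\xi\mapsto\Psi(\operatorname{Law}\xi)$ is convex on $L^2$, and $|\Psi(\mu)|\le C(1+\int|x|^2d\mu)$.

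**(H2)** Either (a) $K$ is bounded, or (b) $\sum_jD_j^\intercal D_j\succ0$ and $\Psi(\mu)\ge c\int|x|^2d\mu-C$.

**(H3)** $v_1(t,x)\le C(1+|x|^2)$.

**Remark** *(H1) allows $\Psi(\mu)=\max_l\int h_l\,d\mu$ for finitely many convex $h_l$ of quadratic growth. It also allows the quadratic mean-field constraint of [14, Section 2.3]. (H3) holds if the noise can be switched off, that is, if some Lipschitz map $a:\mathbb R^n\to K$ satisfies $\sigma_j(x,a(x))=0$ for all $j$.*

Under (H2b) we have $2\langle x,b\rangle+\sum_j|\sigma_j|^2\ge c|u|^2-C(1+|x|^2)$. Itô's formula for $\exp(Cs)|X_s|^2$ then gives

$$\mathbb E|X_t|^2+\mathbb E\int_t^T|u_s|^2ds\le C(1+\mathbb E|X_T|^2).\tag{2.2}$$

The difference of two trajectories satisfies the same bound without the term $1$. Hence, in either case of (H2),

$$\mathbb E\int_t^T|\mathbf u_s|_N^2\,ds\le C\big(1+\mathbb E\,\Psi(\mu_{\mathbf X_T})^+\big).\tag{2.3}$$

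**Lemma 2.2.1** *The following hold, with constants independent of $N$ and $t$.*

1. *$(N+M)v_{N+M}(t,\mathbf x,\mathbf y)\le Nv_N(t,\mathbf x)+Mv_M(t,\mathbf y)$, and $|v_N(t,\mathbf x)|\le C(1+|\mathbf x|_N^2)$.*
2. *Safe controls exist, and each satisfies $\mathbb E\int_t^T|\mathbf u|_N^2\le C(1+|\mathbf x|_N^2)$.*
3. *$v_N(t,\cdot)$ is symmetric and convex, and*
$$|v_N(t,\mathbf x)-v_N(t,\mathbf y)|\le C(1+|\mathbf x|_N+|\mathbf y|_N)|\mathbf x-\mathbf y|_N.$$
4. *If a control started at $s\le t$ achieves $\Psi(\mu_{\mathbf X_T})\le y$ a.s., then $v_N(t,\mathbf X_t)\le y$ a.s.*
5. *For $s\le t$, $\;v_N(t,\mathbf x)\le v_N(s,\mathbf x)+C\sqrt{t-s}\,(1+|\mathbf x|_N^2)$.*

*Proof.* For 1, control the two groups separately and use the convexity of $\Psi$ on $\mathcal P_2$. With (H3), this also gives the upper bound on $v_N$. The lower bound follows from moment estimates under (H2a), and from $\Psi\ge-C$ under (H2b).

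For 2, let $y>v_N(t,\mathbf x)$. The controls that achieve $\Psi(\mu_{\mathbf X_T})\le y$ a.s. form a nonempty closed convex set, which is bounded by (2.3). These sets are weakly compact and nested, so they have a common point. The energy bound follows from (2.3) and 1.

For 3, the essential supremum is jointly convex in $(\mathbf x,\mathbf u)$, so its infimum over $\mathbf u$ is convex. A convex function on a Hilbert space with the growth in 1 has the stated Lipschitz bound.

For 4, freeze the Brownian paths up to time $t$. For almost every frozen path, the remaining control is admissible from $(t,\mathbf X_t)$ and achieves the level $y$.

For 5, take a safe control from $(s,\mathbf x)$. By 4 and Jensen's inequality, $v_N(t,\mathbb E\mathbf X_t)\le v_N(s,\mathbf x)$. By 2, $|\mathbb E\mathbf X_t-\mathbf x|_N\le C\sqrt{t-s}\,(1+|\mathbf x|_N)$. Now apply 3. □

By 5, $v_N$ is upper semicontinuous from the right in $t$. It is continuous in $\mathbf x$, so it is Borel.

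For $\mu\in\mathcal P_2$, take independent $\xi^1,\xi^2,\dots$ with law $\mu$. By subadditivity, the limit

$$v_\infty(t,\mu)=\lim_{N\to\infty}\mathbb E\,v_N(t,\xi^1,\dots,\xi^N)\tag{2.4}$$

exists and is finite.

**Lemma 2.2.2**

1. *If $\mu_{\mathbf x^N}\to\mu$ in $\mathcal W_2$, then $v_N(t,\mathbf x^N)\to v_\infty(t,\mu)$. In particular, $v_\infty(T,\cdot)=\Psi$.*
2. *$v_\infty(t,\cdot)$ is continuous and convex on $\mathcal P_2$, and $v_\infty(t,\mu_{\mathbf x})\le v_N(t,\mathbf x)$.*
3. *The map $\xi\mapsto v_\infty(t,\operatorname{Law}\xi)$ is convex. It does not increase when $\xi$ is replaced by a conditional expectation.*

*Proof.* By symmetry, the Lipschitz bound of Lemma 2.2.1 holds with $\mathcal W_2(\mu_{\mathbf x},\mu_{\mathbf y})$ in place of $|\mathbf x-\mathbf y|_N$. Comparing $\mathbf x^N$ with an independent sample from $\mu$ gives 1. The same bound gives continuity.

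Convexity on $\mathcal P_2$ follows by passing to the limit in the subadditivity inequality. The last claim of 2 follows by repeating the configuration $\mathbf x$ many times. Statement 3 follows from (2.4), the convexity of $v_N$ and Jensen's inequality. □

## 2.3 One Constraint: Risk Cannot Be Pooled

One might expect a large population to guarantee more than its members can separately, since the agents can compensate for each other's bad luck. For a single constraint this is false.

**Theorem 2.3.1** *Let $\Psi(\mu)=\int h\,d\mu$ and write $v=v_1$. Then*

$$v_N(t,\mathbf x)=\frac1N\sum_{i=1}^Nv(t,x^i),\qquad v_\infty(t,\mu)=\int v(t,x)\,\mu(dx).$$

*Proof.* Subadditivity gives $v_N\le\frac1N\sum_iv(t,x^i)$. For the converse, consider first one agent started at $(t,x)$, and let $y<v(t,x)$.

The functional $u\mapsto\mathbb E(h(X_T)-y)^+$ is convex and continuous. Its sublevel sets are bounded by (2.3), so it attains its minimum. The minimum is positive because $y<v(t,x)$. Moreover,

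$$\mathbb E(h(X_T)-y)^+=\max_{0\le\zeta\le1}\mathbb E[\zeta(h(X_T)-y)].$$

The set of such $\zeta$ is convex and weak\* compact in $L^\infty$. The expression on the right is affine and continuous in $\zeta$, and convex in $u$. Under these conditions Fan's minimax theorem [8] allows the infimum over $u$ and the maximum over $\zeta$ to be exchanged. After normalising, we obtain a bounded probability density $\zeta(W)$ such that

$$\mathbb E[\zeta h(X_T)]\ge y\quad\text{for every one-agent control.}\tag{2.5}$$

Now choose $y_i<v(t,x^i)$ and corresponding densities $\zeta_i$. Put $\zeta=\prod_i\zeta_i(W^i)$, and let $\mathbf u$ be any joint control. For almost every frozen value of $(W^l)_{l\ne i}$, the process $u^i$ is an admissible one-agent control with state $X^i$. By (2.5) and Fubini's theorem, $\mathbb E[\zeta h(X^i_T)]\ge y_i$.

Summing gives $\operatorname{ess\,sup}\sum_ih(X_T^i)\ge\sum_iy_i$. Let $y_i\uparrow v(t,x^i)$. The formula for $v_\infty$ then follows from (2.4). □

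## 2.4 Convergence of the Values

The candidate limit is

$$V^\sharp=\inf\{J(u):u\in\mathcal U,\ v_\infty(t,\operatorname{Law}X_t)\le0\text{ for all }t\in[0,T]\}.\tag{P3}$$

Its constraint at $t=T$ is that of (P1), so $V^\sharp\ge V$. The feasible sets of (P1) and (P3) are closed, convex and bounded. Both infima are therefore attained whenever the problem is feasible.

**Lemma 2.4.1** *Suppose that $\mathbf u\in\mathcal U^N$ achieves $\Psi(\mu_{\mathbf X_T})\le y$ a.s., where $y\le0$. Then some $u\in\mathcal U$ satisfies*

$$\sup_t v_\infty(t,\operatorname{Law}X_t)\le y,\qquad J(u)\le J_N(\mathbf u)+CN^{-1/2}.$$

*Proof.* Let $I$ be an independent uniform index in $\{1,\dots,N\}$. Then $W=W^I$ is a Brownian motion independent of $I$. Set $u_t=\mathbb E[u^I_t\mid W]$. This control is adapted to $W$ and takes values in $K$. By linearity, its state is $X_t=\mathbb E[X_t^I\mid W]$.

Lemmas 2.2.1 and 2.2.2 give $v_\infty(t,\mu_{\mathbf X_t})\le y$ a.s. The set $\{v_\infty(t,\cdot)\le y\}$ is closed and convex. Averages of independent copies of $\mu_{\mathbf X_t}$ converge to $\operatorname{Law}X^I_t$, so this law belongs to the set. By Lemma 2.2.2(3), so does $\operatorname{Law}X_t$.

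Let $\xi_t$ be the pair of empirical means of the states and the controls. Then $\mathbb E\xi_t=(\mathbb EX_t,\mathbb Eu_t)$. The variables $\mathbb E[\xi_t\mid W^i]-\mathbb E\xi_t$ are projections of $\xi_t$ on mutually orthogonal subspaces. Hence

$$\|\mathbb E[\xi_t\mid W]-\mathbb E\xi_t\|_2^2\le\frac1N\sum_i\|\mathbb E[\xi_t\mid W^i]-\mathbb E\xi_t\|_2^2\le\frac1N\|\xi_t\|_2^2.$$

Jensen's inequality gives $\mathbb Ef(X_t^I,u_t^I,\xi_t)\ge\mathbb Ef(X_t,u_t,\mathbb E[\xi_t\mid W])$, and similarly for $g$. Replacing $\mathbb E[\xi_t\mid W]$ by $\mathbb E\xi_t$ costs at most $CN^{-1/2}$, by (2.3) and the local Lipschitz bounds of $f$ and $g$. □

**Lemma 2.4.2** *Let $\mathbf u\in\mathcal U^N$, and let $\rho\le T$ be a stopping time with $v_N(\rho,\mathbf X_\rho)\le0$ a.s. There is a control $\mathbf u'$, feasible for (P2), that equals $\mathbf u$ before $\rho$ and is a safe control from $(\rho,\mathbf X_\rho)$ afterwards.*

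*Proof.* The coefficients are constant, so a control on $[t,T]$ can be regarded as an element of the Polish space $\mathcal U^N$ used on $[0,T-t]$. The triples $(t,\mathbf x,\mathbf u)$ with $\mathbf u$ safe are those for which

$$\mathbb E\big(\Psi(\mu_{\mathbf X_{T-t}})-v_N(t,\mathbf x)\big)^+=0,\qquad \mathbf X_0=\mathbf x.$$

They form a Borel set with nonempty sections. By the Jankov–von Neumann theorem [3, Proposition 7.49], such a set has a universally measurable selection. It is Borel off a null set for the law of $(\rho,\mathbf X_\rho)$. Apply the selected control to the Brownian increments after $\rho$, which are independent of $\mathcal F_\rho$. □

**Lemma 2.4.3** *Let $u\in\mathcal U$ and $s\in(0,T]$ satisfy $\sup_{t\le s}v_\infty(t,\operatorname{Law}X_t)<0$. Let agent $i$ use $u(W^i)$. For large $N$ there is a stopping time $\rho\le s$ such that*

$$v_N(\rho,\mathbf X_\rho)\le0\ \text{ a.s.},\qquad\mathbb P(\rho<s)\to0.$$

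*If $\Psi(\mu)=\int h\,d\mu$ and $\mathbb E\sup_t|X_t|^8<\infty$, then $\mathbb P(\rho<s)=O(N^{-2})$.*

*Proof.* Write the supremum as $-2\eta$. Take a partition $(s_j)$ of $[0,s]$ with mesh $\varpi$. With the constant of Lemma 2.2.1(5), set

$$U_t=v_N(s_j,\mathbf X_t)+C\sqrt\varpi\,(1+|\mathbf X_t|_N^2),\qquad s_j\le t<s_{j+1}.$$

Let $\rho$ be the first time at which $U_t\ge0$, and let $\rho=s$ if there is none. If $\rho>0$, then $v_N(\rho,\mathbf X_\rho)\le U_{\rho-}\le0$. At time $0$, $v_N(0,\mathbf X_0)<0$ for large $N$.

For $\varepsilon>0$, the Lipschitz bound gives $U_t\le v_N(s_j,\mathbf X_{s_j})+\frac1N\sum_iF^i$. Here the $F^i$ are independent copies of

$$F=C(\varepsilon+\sqrt\varpi)\big(1+\sup_t|X_t|^2\big)+C\varepsilon^{-1}\sup_{|t-r|\le\varpi}|X_t-X_r|^2.$$

Choose $\varepsilon$ and then $\varpi$ so that $\mathbb EF\le\eta$. Each of the finitely many upper bounds for $U$ then converges in probability to a number at most $-\eta$.

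In the last case of the statement, Theorem 2.3.1 shows that these bounds are averages of independent copies of variables with finite fourth moments. Markov's inequality gives $O(N^{-2})$. □

**Theorem 2.4.4** *Assume (H1)–(H3). If $v_\infty(0,\delta_{x_0})<0$, then*

$$\lim_{N\to\infty}V_N=V^\sharp<\infty.$$

*If $v_\infty(0,\delta_{x_0})>0$, then $V_N=V^\sharp=+\infty$ for every $N$.*

*Proof.* The second claim follows from $v_N(0,x_0,\dots,x_0)\ge v_\infty(0,\delta_{x_0})$. For the first, Lemma 2.4.1 gives $V_N\ge V^\sharp-CN^{-1/2}$.

For the upper bound, choose $M$ with $v_M(0,x_0,\dots,x_0)<0$ and apply Lemma 2.4.1 to a safe control. This yields $u^\circ\in\mathcal U$ with $\sup_tv_\infty(t,\operatorname{Law}X_t^\circ)<0$. Let $u^\sharp$ solve (P3), and put $u=(1-\varepsilon)u^\sharp+\varepsilon u^\circ$.

By convexity, Lemma 2.4.3 applies to $u$ with $s=T$. Let $\mathbf u=(u(W^i))_i$, and let $\mathbf u'$ be the feasible control of Lemma 2.4.2. By Lemma 2.2.1(2),

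$$\mathbb E\int_0^T|\mathbf u'-\mathbf u|_N^2\,dt\le C\,\mathbb E\Big[\mathbf 1_{\{\rho<T\}}\frac1N\sum_i\Big(1+\sup_t|X_t^i|^2+\int_0^T|u^i_t|^2dt\Big)\Big].$$

The average on the right converges in $L^1$ and $\mathbb P(\rho<T)\to0$. So the right side tends to zero, and $J_N(\mathbf u')-J_N(\mathbf u)\to0$. The law of large numbers gives $J_N(\mathbf u)\to J(u)$. Thus $\limsup V_N\le J(u)$, and we let $\varepsilon\to0$. □

**Corollary 2.4.5** *Let $\Psi(\mu)=\int h\,d\mu$ and $v(0,x_0)<0$. Then $V_N\to V$ if and only if some optimal state $\hat X$ of (P1) satisfies $\mathbb E\,v(t,\hat X_t)\le0$ for all $t$.*

*Proof.* Combine Theorems 2.3.1 and 2.4.4 with the attainment of $V^\sharp$. □

## 2.5 Conclusion

The mean-field limit of (P2) is (P3). Strict feasibility of (P1), which produces the Lagrange multiplier, is not enough to make (P1) the limit, as Chapter 4 will show.

# 3 The Error of the Lagrangian Relaxation

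## 3.1 Introduction

We now suppose that the condition of Corollary 2.4.5 holds strictly. The population must still correct its random fluctuations before time $T$. Every scale of $T-t$ between $1/N$ and $1$ contributes the same amount to the cost of doing so.

## 3.2 Setting and Second Order Expansion

In addition to (H1)–(H3), we assume the following.

**(H4)** $\Psi(\mu)=\int h\,d\mu$ and $v(0,x_0)<0$. The functions $f,g,h$ are polynomials of degree at most two, and $f=f(x,u,\bar x)$ does not involve the mean control. If (H2b) fails, then $f-c|u|^2$ is convex.

A safe control is strictly feasible for (P1). By the Lagrange multiplier theorem for convex programs [12, Section 8.3], there are a solution $\hat u$ of (P1) and a number $\lambda\ge0$ with the following properties. The control $\hat u$ minimises $J(u)+\lambda\mathbb Eh(X_T)$ over $\mathcal U$, and $\lambda\mathbb Eh(\hat X_T)=0$. Compare [14, Chapter 2]. We consider the case $\lambda>0$, so that $\mathbb Eh(\hat X_T)=0$.

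Write $\bar x_t=\mathbb E\hat X_t$, and define

$$\mathcal L\phi(x,u)=\langle\nabla\phi,b\rangle+\tfrac12\sum_j\langle\nabla^2\phi\,\sigma_j,\sigma_j\rangle,$$

$$G(x)=g(x,\bar x_T)+\langle\mathbb E\,\partial_{\bar x}g(\hat X_T,\bar x_T),x\rangle+\lambda h(x).$$

The quadratic function $u\mapsto f(x,u,\bar x_T)+\mathcal LG(x,u)$ has Hessian

$$R=\partial_{uu}f+\sum_jD_j^\intercal\nabla^2G\,D_j\succ0.$$

Let $w(x)$ be its minimiser over $\mathbb R^m$, and let $\Pi$ be the projection on $K$ for the norm $|\cdot|_R$. Put $w_T=w(\hat X_T)$ and $\hat u_T=\Pi(w_T)$. For $t\le T$, set

$$\beta_t=\partial_u\mathcal Lh(\hat X_t,\hat u_t),\qquad\gamma_t=\big(\langle\nabla h(\hat X_t),\sigma_j(\hat X_t,\hat u_t)\rangle\big)_{j\le d}.$$

The two numbers that govern the error are

$$\Sigma=\mathbb E|\gamma_T|^2,\qquad\kappa=\mathbb E\langle\beta_T,\Pi'(w_T)R^{-1}\beta_T\rangle.$$

Here $\Sigma$ is the terminal variance rate of $h(\hat X)$, and $\kappa$ is the rate at which its mean drift falls when the multiplier is raised.

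**(N1)** $\lambda>0$. Almost surely, $\Pi$ is continuously differentiable near $w_T$. Also $\kappa>0$.

**(N2)** $\sup_{t\le s}\mathbb E\,v(t,\hat X_t)<0$ for every $s<T$. Moreover, there is a function $\psi$ with $|\psi(x)-\psi(y)|\le C(1+|x|+|y|)|x-y|$ such that $v(t,\cdot)\le h+(T-t)\psi$ for $t$ near $T$, and

$$\eta:=\mathbb E\big[\mathcal Lh(\hat X_T,\hat u_T)-\psi(\hat X_T)\big]>0.$$

**Remark** *The differentiability in (N1) is automatic if $K=\mathbb R^m$. For polyhedral $K$ it holds if $w_T$ almost surely avoids the boundaries between the affine pieces of $\Pi$. (N2) says that the running constraint is slack before $T$ and reaches zero with positive slope. If a feedback $a$ switches off the noise, the bound on $v$ holds with $\psi(x)=\mathcal Lh(x,a(x))+\varepsilon(1+|x|^2)$, for any $\varepsilon>0$.*

**Theorem 3.2.1** *Assume (H1)–(H4), (N1) and (N2). Then*

$$V_N=V+\Big(\frac{\Sigma}{2\kappa}+o(1)\Big)\frac{\log N}{N}.$$

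The proof occupies the rest of the chapter. Put

$$a_t=\mathbb E\,\partial_{\bar x}f(\hat X_t,\hat u_t,\bar x_t),\qquad F(t,x,u)=f(x,u,\bar x_t)+\langle a_t,x\rangle.$$

The convex functional

$$\mathbb E\Big[\int_0^TF(t,X_t,u_t)\,dt+G(X_T)\Big]\tag{3.1}$$

has the same derivative at $\hat u$ as the Lagrangian. So $\hat u$ minimises it too.

**Lemma 3.2.2** *We have $|\hat u_t|\le C(1+|\hat X_t|)$ a.e. Consequently $\Gamma=1+\sup_t|\hat X_t|$ has moments of all orders.*

The proof is in Appendix A. Let $(Y,Z)$ solve the adjoint equation

$$dY=-\Big(\partial_xF(t,\hat X,\hat u)+A^\intercal Y+\sum_jC_j^\intercal Z_j\Big)dt+\sum_jZ_j\,dW_j,\qquad Y_T=\nabla G(\hat X_T).$$

The gradient of (3.1) at $\hat u$ is $\nu=\partial_uF+B^\intercal Y+\sum_jD_j^\intercal Z_j$. Optimality gives, almost everywhere,

$$\langle\nu_t,e\rangle\ge0\quad\text{for all }e\in K-\hat u_t.\tag{3.2}$$

Equivalently, $\hat u_t=\Pi(w_t)$ with $w_t=\hat u_t-R^{-1}\nu_t$.

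Define the local cost $q_t(e)=\langle\nu_t,e\rangle+\frac12|e|_R^2$. For $\ell\in\mathbb R$, let $\chi_t(\ell)$ be the minimum of $q_t(e)+\ell\langle\beta_t,e\rangle$ over $K-\hat u_t$. It is attained at

$$e_t(\ell)=\Pi(w_t-\ell R^{-1}\beta_t)-\Pi(w_t),\qquad|e_t(\ell)|\le C|\ell|\Gamma.$$

We have $\chi_t(0)=0$ and $\chi_t'(\ell)=\langle\beta_t,e_t(\ell)\rangle$.

Given $\delta\in(0,1]$, let $\kappa_t^+$ and $\kappa_t^-$ be the supremum and infimum of $-\chi_t'(\ell)/\ell$ over $0<|\ell|\le\delta$. Since $\Pi$ is monotone and nonexpansive for $|\cdot|_R$, we have $0\le\kappa_t^\pm\le C\Gamma^2$. For $|\ell|\le\delta$, integration gives

$$\chi_t(\ell)\ge-\tfrac12\kappa_t^+\ell^2,\qquad q_t(e_t(\ell))=\chi_t(\ell)-\ell\chi_t'(\ell)\le(\kappa_t^+-\tfrac12\kappa_t^-)\ell^2.\tag{3.3}$$

**Lemma 3.2.3** *As $(\tau,\delta)\to(0,0)$,*

$$\epsilon(\tau,\delta):=\frac1\tau\int_{T-\tau}^T\Big(|\mathbb E\kappa_s^+-\kappa|+|\mathbb E\kappa_s^--\kappa|+\big|\mathbb E|\gamma_s|^2-\Sigma\big|\Big)ds\to0.$$

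*Also $\mathbb Eh(\hat X_{T-\tau})=-\tau\big(\mathbb E\mathcal Lh(\hat X_T,\hat u_T)+o(1)\big)$.*

*Proof.* Put $\tilde Y=Y-\nabla G(\hat X)$ and $\tilde Z_j=Z_j-\nabla^2G\,\sigma_j(\hat X,\hat u)$. This pair solves a linear BSDE with zero terminal value and a free term bounded by $C\Gamma$. The standard estimate gives

$$\sup_{s\ge T-\tau}\mathbb E|\tilde Y_s|^2+\mathbb E\int_{T-\tau}^T|\tilde Z_s|^2ds\le C\tau^2.$$

By the definition of $w$,

$$\nu_s=R(\hat u_s-w(\hat X_s))+O(|\bar x_s-\bar x_T|+|\tilde Y_s|+|\tilde Z_s|).$$

Since $w$ is affine, it follows that $\mathbb E\int_{T-\tau}^T|w_s-w_T|^2ds\le C\tau^2$.

Let $s$ be uniform on $[T-\tau,T]$. Then $(\hat X_s,w_s,\hat u_s)$ tends to $(\hat X_T,w_T,\hat u_T)$ in probability. By (N1), $\kappa_s^\pm$ tends in probability to $\langle\beta_T,\Pi'(w_T)R^{-1}\beta_T\rangle$. All the variables concerned are dominated by powers of $\Gamma$, which proves the first claim. The second follows in the same way from Itô's formula and $\mathbb Eh(\hat X_T)=0$. □

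From now on, a superscript $i$ on $\hat u,\hat X,\Gamma,\beta,\gamma,\nu,q,\kappa^\pm$ denotes the copy built from $W^i$. We write $|\Gamma|^2=\sum_i(\Gamma^i)^2$. For $\mathbf u\in\mathcal U^N$, put $e^i=u^i-\hat u^i$ and $\Delta^i=X^i-\hat X^i$. The Burkholder–Davis–Gundy and Gronwall inequalities give, for $p\ge2$ and with constants independent of $N$,

$$\big\|\sup_{s\le t}|\Delta_s|\big\|_p^2\le C\int_0^t\|e_s\|_p^2\,ds.\tag{3.4}$$

Define

$$\mathcal E=\mathbb E\int_0^T|e_t|^2dt,\qquad L(\mathbf u)=N(J_N(\mathbf u)-V)+\lambda\,\mathbb E\sum_ih(X_T^i),$$

$$\operatorname{Err}(s)=1+\sqrt{\mathcal E}+\frac{\mathcal E}N+\int_s^T\|\Delta_t\|_2\big(\|\Delta_t\|_2+\|e_t\|_2\big)dt.$$

**Lemma 3.2.4** *We have $L(\mathbf u)\ge c\mathcal E-C$. For every $s\in[0,T]$,*

$$\mathbb E\int_s^T\sum_iq^i_t(e^i_t)\,dt-C\operatorname{Err}(s)\le L(\mathbf u)\le\mathbb E\int_0^T\sum_iq^i_t(e^i_t)\,dt+C\operatorname{Err}(0).$$

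*Proof.* The functional $L$ is quadratic, so we can expand it exactly at $\hat{\mathbf u}$.

The empirical means of $\hat X^i$ and $\hat u^i$ differ from their expectations by $O(N^{-1/2})$ in $L^2$. In the constant term these differences enter only through variances and covariances. Hence $L(\hat{\mathbf u})=O(1)$.

In the linear term, the coefficients of $\Delta^i$ and $e^i$ differ from those of (3.1) by $O(N^{-1/2})$ in $L^2$. Itô's formula for $\langle Y^i,\Delta^i\rangle$ therefore shows that this term equals

$$\mathbb E\int_0^T\sum_i\langle\nu^i_t,e^i_t\rangle\,dt+O(\sqrt{\mathcal E}).$$

The quadratic term is $\frac12Q_T$. With $\bar\Delta=\frac1N\sum_i\Delta^i$, and with Hessians read as quadratic forms,

$$Q_s=\mathbb E\sum_i\Big[\int_0^s\nabla^2f[\Delta_t^i,e_t^i,\bar\Delta_t]\,dt+\nabla^2g[\Delta_s^i,\bar\Delta_s]+\lambda\nabla^2h[\Delta_s^i]\Big].$$

By convexity $Q_s\ge0$, and clearly $Q_0=0$. Also $Q_T\ge c\mathcal E$, either by the strong convexity in (H4) or by (2.2) for differences. With (3.2), this proves the first claim.

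The terms of $Q_s$ outside the time integral add up to $\sum_i\nabla^2G[\Delta^i_s]$ plus $N$ times a fixed quadratic form in $\bar\Delta_s$. The quadratic variation of $\sqrt N\bar\Delta$ has expectation $O(\mathcal E/N)$. Itô's formula thus gives

$$Q_T-Q_s=\mathbb E\int_s^T\sum_i|e_t^i|_R^2\,dt+O(\operatorname{Err}(s)).$$

Both inequalities follow, using (3.2) on $[0,s]$ for the lower one. □

Finally, let $M_t=\sum_i\int_0^t\gamma^i_s\,dW^i_s$.

## 3.3 Lower Bound

We test the constraint with a random multiplier $\lambda+\ell_T$, where $\ell$ is a martingale that does not depend on the control.

Let $\mathbf u$ be feasible for (P2). We may assume that $N(J_N(\mathbf u)-V)\le C\log N$, since otherwise there is nothing to prove. Feasibility gives $L(\mathbf u)\le N(J_N(\mathbf u)-V)$. Hence $\mathcal E\le C\log N$ by Lemma 3.2.4.

Fix $\varepsilon\in(0,\frac12)$, and put

$$t'=T-N^{-\varepsilon},\qquad t''=T-N^{\varepsilon-1},\qquad\delta=N^{-\varepsilon/4},\qquad\tau_*=\max(T-t,N^{\varepsilon-1}).$$

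Let $\ell$ vanish up to time $t'$, and afterwards set

$$\ell_t=\int_{t'}^{t\wedge t''\wedge\varsigma}\frac{dM_s}{\kappa N(T-s)},$$

where $\varsigma$ is the first time at which $|\ell|=\delta$. The Burkholder–Davis–Gundy inequality gives

$$\|\ell_t\|_p\le C(N\tau_*)^{-1/2},\qquad\mathbb P(\varsigma\le t'')\le CN^{-\varepsilon/2}.\tag{3.6}$$

For large $N$ we have $\lambda+\ell_T\ge0$, so feasibility implies

$$N(J_N(\mathbf u)-V)\ge L(\mathbf u)+\mathbb E\Big[\ell_T\sum_ih(X_T^i)\Big].\tag{3.7}$$

Expand the constraint as

$$\sum_ih(X^i_T)=\sum_ih(\hat X_T^i)+U_T+O(|\Delta_T|^2),\qquad U_t=\sum_i\langle\nabla h(\hat X^i_t),\Delta_t^i\rangle.$$

The last term contributes $O(\delta\mathcal E)=o(1)$ to (3.7).

For the first term, the process $\sum_i(h(\hat X_t^i)-\mathbb Eh(\hat X_t))$ has martingale part $M$ and a drift of size $O(\sqrt N)$ in $L^2$. Itô's product rule and (3.6) give

$$\mathbb E\Big[\ell_T\sum_ih(\hat X_T^i)\Big]=\int_{t'}^{t''}\frac{\mathbb E|\gamma_t|^2}{\kappa\tau}\,dt+o(1)=(1-2\varepsilon)\frac\Sigma\kappa\log N+o(\log N).\tag{3.8}$$

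The last equality follows from Lemma 3.2.3 and integration by parts in time.

The drift of $U$ is $\sum_i\langle\beta^i,e^i\rangle+O(|\Gamma||\Delta|)$. Its integrand against $W^i$ is $O(\Gamma^i(|\Delta^i|+|e^i|))$. By Hölder's inequality,

$$\mathbb E\int_{t'}^T|\ell||\Gamma||\Delta|\,dt\le C\sqrt{\mathcal E}\int_{t'}^T\tau^{-1/2}dt=o(1).$$

The covariation of $\ell$ and $U$ has expectation at most, in absolute value,

$$C\int_{t'}^{t''}\frac{\|\Delta_t\|_2+\|e_t\|_2}{\sqrt N\,\tau}\,dt\le C\sqrt{\mathcal E}\,N^{-\varepsilon/2}=o(1).$$

The stochastic integrals in the product rule are true martingales, by Lemma 3.2.2 and (3.4). Therefore

$$\mathbb E[\ell_TU_T]=\mathbb E\int_{t'}^T\ell_t\sum_i\langle\beta^i_t,e^i_t\rangle\,dt+o(1).$$

Now apply Lemma 3.2.4 with $s=t'$, for which $\operatorname{Err}(t')=o(\log N)$. By (3.3), (3.7) and (3.8),

$$N(J_N(\mathbf u)-V)\ge(1-2\varepsilon)\frac\Sigma\kappa\log N-\frac12\mathbb E\int_{t'}^T\ell_t^2\sum_i\kappa_t^{+,i}\,dt-o(\log N).$$

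Replacing $\sum_i\kappa^{+,i}_t$ by its mean changes the integral by at most $C\int\sqrt N/(N\tau_*)\,dt=o(1)$. The Itô isometry and Lemma 3.2.3 give

$$N\,\mathbb E\ell_t^2\le\frac{\Sigma+o(1)}{\kappa^2\tau_*},\qquad\int_{t'}^T\frac{\mathbb E\kappa_t^+}{\tau_*}\,dt=(1-2\varepsilon)\kappa\log N+o(\log N).$$

Hence $N(J_N(\mathbf u)-V)\ge(1-2\varepsilon)\frac{\Sigma}{2\kappa}\log N-o(\log N)$, uniformly in $\mathbf u$. Letting $\varepsilon\to0$ proves the lower bound. □

## 3.4 Upper Bound

**Step 1: a control with an adjusted multiplier.** Fix $\theta\in(0,1)$ and a small $\tau_0>0$. Put

$$\tau_k=\theta^k\tau_0,\qquad t_k=T-\tau_k,\qquad n_k=N\tau_k,\qquad\delta=(\log N)^{-1/4}.$$

Let $\bar k$ be the first index with $n_k\le1$, so that $\bar k=\log N/\log(1/\theta)+O(1)$. We define the control recursively by

$$S_t=\sum_ih(X^i_t)-N\,\mathbb Eh(\hat X_t),\qquad\Omega_k=\{|S_{t_j}|\le\delta\kappa n_j\text{ for all }j\le k\},$$

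$$\ell_k=\mathbf 1_{\Omega_k}\frac{S_{t_k}}{\kappa n_k},\qquad e_t^i=e_t^i(\ell_k)\quad\text{on }[t_k,t_{k+1}),\ k<\bar k.$$

Elsewhere set $e=0$. Then $\mathbf u=\hat{\mathbf u}+e$ belongs to $\mathcal U^N$. Since $|e^i|\le C\delta\Gamma^i$, we have $\|\sup_t|\Delta_t^i|\|_p=O(\delta)$ for every $p$. Put

$$y_k=\frac{\|\mathbf 1_{\Omega_k}S_{t_k}\|_4}{\sqrt{n_k}},\qquad y_k^*=1+\max_{j\le k}y_j,\qquad z_k=\frac{\|\mathbf 1_{\Omega_k}S_{t_k}\|_2^2}{n_k}.$$

**Step 2: one block.** Until $\tau_0$ is fixed below, constants may depend on $\theta$ but not on $\tau_0$.

Let $\omega=(|\Gamma|^2-\mathbb E|\Gamma|^2)^2/N$. Then $|\Gamma|^2\le CN+\omega$, and $\|\omega\|_p=O(1)$ for every $p$. On the $k$th block we have $|e_t|^2\le C\ell_k^2(N+\omega)$ and $|\ell_k|\le\delta$. Hence

$$\|e_t\|_4^2\le C(N\|\ell_k\|_4^2+1),\qquad\|e_t\|_8^2\le C(\delta N\|\ell_k\|_4+1).$$

By (3.4),

$$\big\|\sup_{t\le t_{k+1}}|\Delta_t|\big\|_4\le C\sqrt{k+1}\,y^*_k,\qquad\big\|\sup_{t\le t_{k+1}}|\Delta_t|^2\big\|_4\le C\sqrt N\,y_k^*.$$

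Since $|\Gamma||\Delta|\le C\sqrt N|\Delta|+\omega+|\Delta|^2$, it follows that

$$\Big\|\sup_{t\le t_{k+1}}\big(|\Gamma||\Delta_t|+|\Delta_t|^2\big)\Big\|_4\le C\sqrt{N(k+1)}\,y_k^*.\tag{3.9}$$

By Itô's formula,

$$dS=\Big(\sum_i\langle\beta^i,e^i\rangle+r\Big)dt+dM+dM'.$$

Here $r$ is a centred sum of independent terms plus $O(|\Gamma||\Delta|+|\Delta|^2+|e|^2)$. So on the $k$th block,

$$\|r_t\|_4\le C\sqrt{N(k+1)}\,y_k^*+C\delta N\|\ell_k\|_4.$$

The integrand of $M'$ against each $W^i$ is $O(\delta)$ in $L^4$. Thus the largest increment of $M'$ on the block is $O(\delta\sqrt{n_k})$ in $L^4$.

The main drift is $-\ell_k$ times a quantity between $\sum_i\kappa_t^{-,i}$ and $\sum_i\kappa_t^{+,i}$. Each of these sums is within $O(\sqrt N)$ of its mean in $L^4$. Collecting the estimates, for $t\in[t_k,t_{k+1}]$,

$$\mathbf 1_{\Omega_k}S_t=\frac{T-t}{\tau_k}\mathbf 1_{\Omega_k}S_{t_k}+\mathbf 1_{\Omega_k}(M_t-M_{t_k})+\mathcal R_t,\tag{3.10}$$

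where

$$\big\|\sup_t|\mathcal R_t|\big\|_4\le C\sqrt{n_k}\,y_k^*\,\epsilon_k,\qquad\epsilon_k=\epsilon(\tau_k,\delta)+\delta+\sqrt{(k+1)\tau_k}.$$

Taking $t=t_{k+1}$ gives $y_{k+1}\le\sqrt\theta\,y_k+C+C\epsilon_ky_k^*$. Fix $\tau_0$ so small that, for large $N$, this implies $y_{k+1}\le\theta^{1/4}y_k^*+C$ for all $k$. Since $y_0\le C\tau_0^{-1/2}$, the $y_k$ are bounded uniformly in $k$ and $N$. In particular,

$$\Big\|\mathbf 1_{\Omega_k}\sup_{t_k\le t\le t_{k+1}}|S_t|\Big\|_4\le C\sqrt{n_k}.\tag{3.11}$$

**Step 3: the cost.** In this step, $o(1)$ tends to zero as $\min(k,N)\to\infty$. The first two terms on the right of (3.10) are orthogonal. By Lemma 3.2.3,

$$\theta z_{k+1}\le\theta^2z_k+(1-\theta)\Sigma+o(1).$$

Summing over $k$ gives $\sum_{k<\bar k}z_k\le\bar k\,\Sigma/\theta+o(\log N)$.

Now use (3.3), and replace the sums of $\kappa_t^{\pm,i}$ by their means. The replacement costs at most $C\|\ell_k\|_4^2\sqrt N\tau_k=O(N^{-1/2})$ on a block. Therefore

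$$\mathbb E\int_{t_k}^{t_{k+1}}\sum_iq_t^i(e_t^i)\,dt\le\frac{(1-\theta)z_k}{2\kappa}+o(1).$$

We also have $\|e_t\|_2^2\le C/\tau$. Hence $\mathcal E=O(\log N)$ and $\|\Delta_t\|_2^2\le C(1+|\log\tau|)$, so $\operatorname{Err}(0)=O(\sqrt{\log N})$. Lemma 3.2.4 yields

$$L(\mathbf u)\le\frac{1-\theta}{\theta\log(1/\theta)}\,\frac{\Sigma}{2\kappa}\log N+o(\log N).\tag{3.12}$$

**Step 4: restoring feasibility.** Write $\bar\psi=\mathbb E\psi(\hat X_T)$. By (N2) and Lemma 3.2.3, we may suppose that $\tau_0$ was chosen so that, for $t\ge t_0$,

$$v(t,\cdot)\le h+\tau\psi,\qquad\mathbb Eh(\hat X_t)\le-\tau\big(\bar\psi+\tfrac34\eta\big),\qquad\mathbb E\sup_{s\ge t_0}\psi(\hat X_s)\le\bar\psi+\tfrac14\eta.$$

Let $\rho_0\le t_0$ be the stopping time of Lemma 2.4.3 for $\hat u$ and $s=t_0$. If $\rho_0<t_0$, put $\rho=\rho_0$. Otherwise let $\rho$ be the first $t\ge t_0$ at which

$$|S_t|\ge\delta\kappa N\tau,\quad\text{or}\quad\frac1N\sum_i\psi(X^i_t)\ge\bar\psi+\frac\eta2,\quad\text{or}\quad t=t_{\bar k}.$$

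If $\rho\le t_0$, then $v_N(\rho,\mathbf X_\rho)\le0$ by Lemma 2.4.3. If $\rho>t_0$, then by continuity and for large $N$,

$$v_N(\rho,\mathbf X_\rho)\le(T-\rho)\big(\delta\kappa+\tfrac12\eta-\tfrac34\eta\big)\le0.$$

Lemma 2.4.2 thus provides a feasible control $\mathbf u'$.

By (3.11), the first stopping rule acts in the $k$th block with probability at most $C\delta^{-4}n_k^{-2}$. By (3.9) and the fourth moment bound for independent sums, the second acts with probability at most $CN^{-2}\log^2N$. Together with Lemma 2.4.3, this gives

$$\mathbb P(\rho\le t)\le C\delta^{-4}(N\tau)^{-2}+CN^{-2}\log^2N.$$

Let $\Xi=\sum_i(\Gamma^i+\sup_t|\Delta_t^i|)^2$, so that $\|\Xi\|_4\le CN$. By Hölder's inequality,

$$\mathbb E[(T-\rho)\Xi]\le CN\int_0^T\mathbb P(\rho\le t)^{3/4}dt\le C\delta^{-2}=C\sqrt{\log N}.\tag{3.13}$$

We claim that a safe control from $(t,\mathbf x)$ satisfies

$$\mathbb E\int_t^T|\mathbf u|_N^2\,ds\le C\tau(1+|\mathbf x|_N^2).$$

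This is clear under (H2a). For $t\le t_0$ it follows from Lemma 2.2.1(2). Under (H2b) and for $t\ge t_0$, combine Itô's formula with the two inequalities $\mathcal Lh(x,u)\ge c|u|^2-C(1+|x|^2)$ and $v\le h+\tau\psi$.

Now apply Itô's formula to the terminal cost on $[\rho,T]$, under both $\mathbf u$ and $\mathbf u'$. The two controls agree before $\rho$, so

$$N|J_N(\mathbf u')-J_N(\mathbf u)|\le C\,\mathbb E[(T-\rho)\Xi].$$

Similarly, $|\mathbb ES_T|\le\mathbb E|S_\rho|+C\,\mathbb E[(T-\rho)\Xi]$. Moreover $|S_\rho|\le C(T-\rho)\Xi$. This follows from the first stopping rule when $\rho>t_0$, and from $T-\rho\ge\tau_0$ otherwise. By (3.13),

$$N(V_N-V)\le L(\mathbf u)-\lambda\mathbb ES_T+O(\sqrt{\log N})=L(\mathbf u)+O(\sqrt{\log N}).$$

Insert (3.12), let $N\to\infty$, and then let $\theta\uparrow1$. This completes the proof of Theorem 3.2.1. □

## 3.5 Conclusion

The coefficient $\Sigma/(2\kappa)$ is determined by $\lambda$ and the terminal law of the relaxed solution. The control of Section 3.4 comes arbitrarily close to it with $O(\log N)$ revisions of one common multiplier, followed by a switch to a safe control.

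# 4 Verification

The first three examples use the wealth equation of [14, Section 2.2] with constant coefficients:

$$dX=u\,(dt+dW),\qquad x_0=0,\qquad0\in K\subseteq\mathbb R.$$

Under the equivalent measure that makes each $W^i_t+t$ a Brownian motion, $\mathbf X$ is a martingale. Jensen's inequality gives $v_N(t,\mathbf x)\ge\Psi(\mu_{\mathbf x})$, and $\mathbf u=0$ gives equality. So $v_\infty(t,\cdot)=\Psi$: for these dynamics, the terminal constraint must hold at all times.

**Example 4.1** *The limit can exceed the relaxed value.*

Take $T=1$, $K=[-1,1]$, $f=\frac12u^2-x$, $g=0$ and $h=x-\frac18$. Replacing $u$ by its mean lowers the cost and preserves $\mathbb EX$. So (P1) and (P3) are deterministic, with

$$J(u)=\frac12\int_0^1(u_t-(1-t))^2dt-\frac16.$$

The solution of (P1) is $u_t=\frac58-t$, and $V=-\frac{37}{384}$.

In (P3), the cost on $[0,\frac12]$ is at least its unconstrained minimum $-\frac1{48}$. The cost on $[\frac12,1]$ is at least $-\frac1{16}$, because $\mathbb EX_t\le\frac18$. The control $u_t=(\frac12-t)^+$ attains both bounds. Hence

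$$\lim_{N\to\infty}V_N=-\frac1{12}>V.$$

**Example 4.2** *Strict feasibility in Theorem 2.4.4 cannot be dropped.*

Take $K=\mathbb R$, $f=0$, $g=(x-1)^2$ and $h=g-\varrho$. The unconstrained optimum $u=1-X$ gives $\mathbb E(X_t-1)^2=\exp(-t)$.

If $\exp(-T)<\varrho<1$, then (P1) is strictly feasible, yet $V_N=+\infty$ for every $N$.

If $\varrho=1$, then $v(0,x_0)=0$ and $V^\sharp=\exp(-T)$. Strict convexity of $h$, under the martingale measure, forces $\mathbf X_T=0$ in (P2). So $V_N=1$ for every $N$.

**Example 4.3** *An explicit logarithmic coefficient.*

Take $K=\mathbb R$, $f=0$, $g=(x-1)^2$ and $h=x^2-\varrho$, with $0<\varrho<1-\exp(-T)$. With $\zeta=1/(1+\lambda)$, the Lagrangian is minimised by

$$\hat u_t=\zeta-\hat X_t=\zeta\exp(-W_t-\tfrac32t).$$

Then $\mathbb E\hat X_t^2=\zeta^2(1-\exp(-t))$. The constraint gives $\zeta^2=\varrho/(1-\exp(-T))<1$, so $\lambda>0$. Condition (N2) holds with $\psi=0$.

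We find $R=2/\zeta$ and $\beta_T=2\zeta$, and therefore

$$\kappa=2\zeta^3,\qquad\Sigma=4\mathbb E[\hat X_T^2\hat u_T^2]=4\zeta^4\big(\exp(2T)-2+\exp(-T)\big).$$

Theorem 3.2.1 gives

$$V_N-V\sim\sqrt{\frac{\varrho}{1-\exp(-T)}}\,\big(\exp(2T)-2+\exp(-T)\big)\frac{\log N}{N}.$$

**Example 4.4** *Switching off the noise need not be safest.*

Let $O$ be the rotation of $\mathbb R^2$ by a right angle. Take $dX=Ou\,dt+u\,dW$, $K=\mathbb R^2$ and $h=|x|^2-\varrho$. The drift of $|X|^2$ is $|u-OX|^2-|X|^2$, and its martingale part vanishes when $u=OX$. Hence

$$v(t,x)=\exp(-\tau)|x|^2-\varrho.$$

Since $\exp(t)\,\mathbb E|X_t|^2$ is nondecreasing, the running constraint follows from the terminal one. Here $V^\sharp=V$ for every cost that satisfies (H1).

# 5 Conclusion

Under (H1)–(H3) and strict feasibility, a hard terminal constraint becomes, in the mean-field limit, a running constraint on the level that the population can guarantee. For one constraint this level is the average of a one-agent function. Under (H4), (N1) and (N2), the usual Lagrangian problem is the correct limit, and its error is $(\Sigma/(2\kappa)+o(1))\log N/N$.

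The results have three main limitations. The agents do not interact through their dynamics, so the mean-field drift and diffusion terms of [14] are not covered. For several constraints, $v_\infty$ is in general defined only by the limit (2.4). Finally, we give no two-sided rate when the running constraint binds before $T$.

# A Proofs for Chapter 3 Section 2

*Proof of Lemma 3.2.2.* There is nothing to prove if $K$ is bounded. Assume (H2b), so that $\nabla^2G\succ0$. Note that $a\in L^2(0,T)$.

Let $\varphi(t,x)$ be the value function of (3.1). The cost from time $t$ is quadratic in $(x,u)$, with uniformly bounded coefficients. By (2.2) for differences, it is uniformly strongly convex in $(x,u)$.

Hence $\varphi$ has quadratic growth and $\varphi(t,\cdot)-c|\cdot|^2$ is convex. The function $\varphi(t,\cdot)-C|\cdot|^2$ is concave, being an infimum of concave functions. It follows that $\varphi(t,\cdot)$ is differentiable, that $|\nabla\varphi(t,x)|\le C(1+|x|)$, and that

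$$c|y-x|^2\le\varphi(t,y)-\varphi(t,x)-\langle\nabla\varphi(t,x),y-x\rangle\le C|y-x|^2.\tag{A.1}$$

Fix $t$ and a small $\varepsilon>0$, and let $\mathbb E_t$ denote conditional expectation given $\mathcal F_t$. Write

$$x=\hat X_t,\qquad p=1+|x|,\qquad E=\mathbb E_t\int_t^{t+\varepsilon}|\hat u_s|^2ds.$$

By dynamic programming, $\hat u$ minimises

$$\mathbb E_t\Big[\int_t^{t+\varepsilon}\big(f(X_s,u_s,\bar x_s)+\langle a_s,X_s-x\rangle\big)ds+\varphi(t+\varepsilon,X_{t+\varepsilon})-\varphi(t+\varepsilon,x)\Big].\tag{A.2}$$

For a fixed constant control in $K$, (A.1) bounds (A.2) above by $C\varepsilon p^2$.

For $\hat u$, the state equation and Itô's formula, used as in (2.2), give

$$\sup_{t\le s\le t+\varepsilon}|\mathbb E_t\hat X_s-x|\le C(\varepsilon p+\sqrt{\varepsilon E}),\qquad\mathbb E_t|\hat X_{t+\varepsilon}-x|^2\ge cE-C\varepsilon p^2.$$

The convex function $f$ lies above an affine function. So (A.1) bounds (A.2) below by $cE-Cp(\varepsilon p+\sqrt{\varepsilon E})$. Comparing the two bounds gives $E\le C\varepsilon p^2$.

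Divide by $\varepsilon$ and apply the Lebesgue differentiation theorem in $L^1(\Omega)$. This yields $|\hat u_t|\le C(1+|\hat X_t|)$ almost everywhere. The drift and diffusion of $\hat X$ therefore have linear growth, and the moment bounds follow. □
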